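# Black-Box Nearest Neighbors with Dynamic Updates via Sampled Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor indexes such as HNSW handle deletions by tombstones or by local repair, and neither method is known to preserve both recall and query time. We give a reduction that adds insertions and deletions to a static index without looking inside it. Assume that, on every subset of the data, the index reports each true top-$k$ neighbor with probability at least $1-\delta\ge 1/2$. Assume also that queries come from an arbitrary fixed distribution, of which we have $o(n)$ samples. For every update sequence fixed in advance, the reduction keeps expected recall at least $1-\delta-\varepsilon$. A query makes $O(\log n)$ static searches, and an update costs $O(\varepsilon^{-1}\log^4 n)$ indexed points and searches, amortized. Nothing is assumed about the distance function. The classical black-box method, which allows worst-case queries, has overhead $\sqrt n$.

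We also treat adaptive updates and drifting queries, and prove black-box lower bounds. For small constant $\varepsilon$, the optimal product of update cost, query cost and number of samples is $\widetilde\Theta(n)$.

## 1 Introduction

This paper concerns top-$k$ nearest neighbor search over a changing set $P$ of at most $n$ points. Quality is measured by *recall*, the fraction of the $k$ points closest to the query that appear in the answer. Graph indexes such as HNSW [MY20] reach high recall on real data when freshly built. The question is how to keep that recall when points are deleted.

The usual remedy marks a deleted point with a *tombstone* and rebuilds the index every $\tau$ updates. It fails when deletions fall where the queries are. Suppose most queries share their $\tau$ nearest points, and the points after those vary from query to query. Once the shared points are deleted, a search either returns only tombstones or has to get past $\tau$ of them. The rebuilds cost $n/\tau$ per update, so one of the two costs is at least $\sqrt n$.

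Mishra, Naamad, Wagner and Zhang [MNWZ25] seek a deletion method that does well on recall, query speed, deletion time and memory at once. Their algorithm `SPatch` repairs the graph around the deleted point and performs well in experiments. Its analysis concerns hitting times after one deletion. As they note, it gives no bound on recall and does not certify a sparse repair.

**Our results.** We obtain guarantees on all four measures, relative to the static index. Our algorithm `SPeel` acts before the deletions happen. It uses sample queries to find the points that would do harm as tombstones, and moves them to a smaller index that is rebuilt more often. We measure cost by *work*: the number of points indexed plus the number of static searches.

- **Polylogarithmic overhead** (Theorem 4.4, Corollary 4.5). Suppose the index misses each true neighbor with probability at most $\delta\le1/2$ on every subset. Suppose queries follow a fixed distribution that we can sample, and updates are fixed in advance. Then expected recall is at least $1-\delta-\varepsilon$, with $O(\log n)$ searches per query, $O(\varepsilon^{-1}\log^4 n)$ amortized work per update, and at most $\varepsilon n$ tombstones.
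- **Adaptive updates** (Theorem 4.7). Suppose only that the index has recall $1-\delta$ on every subset *on average* over queries, and let the adversary see the whole state. With fresh samples and larger polylogarithmic overhead, expected recall is at least $1-\varepsilon-O(\delta\log^2 n)$.
- **No training set** (Theorem 4.9). Keep the index and update assumptions of the first result, but let queries be independent draws from unknown, changing distributions. Given a bound $C$ on their *drift*, the amortized overhead is $\widetilde O(C/\varepsilon^2)$. Any interleaving of $C$ distributions has drift at most $C$.
- **Lower bounds** (Theorem 5.1). A black-box method with update work $U$, query work $Q$, $N$ samples and recall $0.9$ needs $UQN=\Omega(n/\log n)$. We match this up to logarithmic factors. The same holds for the dependence on drift, and for the factor $1/\varepsilon$ in the first result.

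**Table 1.** Update methods. Loss is one minus recall.

| Method | Loss | Searches per query | Work per update | Restriction |
|---|---|---|---|---|
| Tombstones, rebuild every $\tau$ | up to $1$ | $1$ | $n/\tau$ | none |
| Local repair [SSKS21, MNWZ25] | no proven bound | $1$ | local | graph index |
| Logarithmic method [BS80] | $\delta$ | $O(\log n)$ | $O(\log n)$ | no deletions |
| Equal blocks [MO79, vLW80] | $\delta$ | $O(\sqrt n)$ | $O(\sqrt n)$ | none |
| `SPeel` | $\delta+\varepsilon$ | $O(\log n)$ | $O(\varepsilon^{-1}\log^4 n)$ | sampled queries |

These results transfer a static guarantee to the dynamic setting. We do not prove that HNSW has that static guarantee, and we report no experiments.

## 2 Related Work

**Deletion in Nearest Neighbor Indexes.** Most work on graph indexes repairs the neighborhood of a deleted vertex and measures recall experimentally [SSKS21, X+22, MNWZ25, W+26]. Past queries guide the repair in [NG25]. Loh and Lee [LL26] prove per-query recall under updates for a specific quantization-based index. Bateni et al. [B+24] reduce adaptive to oblivious updates for search with a bounded approximation ratio. Building a static index from training queries goes back to Clarkson [Cla99].

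**Dynamization.** The logarithmic method [BS80] adds insertions to any decomposable search problem. Known general extensions to cheap deletions need invertible answers [BS80], an index that already supports some form of deletion [OvL81], or deletion times announced in advance [DS91]. Without these, the best general method we know splits the data into equal blocks [MO79, vLW80].

The closest earlier work is Chan's structure for planar nearest neighbors [Cha10], which follows [AM95] and was refined in [K+17, Cha19]. It goes through a hierarchy of shallow cuttings from coarse to fine, and moves points with many conflicts into a smaller structure. We take that plan from Chan, and the idea of accumulating charges across scales from Kaplan et al. [K+17]. Their guarantee holds for every query, but it needs cuttings of linear size, which do not exist in high dimension. We use no cuttings or conflict lists, and a deletion triggers no reinsertion of nearby points.

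Reaching a given rank by searching a random subset is standard (see [RT16]). The counting in Theorem 3.3 resembles arguments for deletion-robust submodular maximization [KZK18]. Our drift parameter, and the burn-in argument that uses it, follow the notion of coverability in [X+23].

## 3 Preliminaries

**Static Indexes.** Queries come from a countable set. Each query $q$ orders the points by an arbitrary distance function, with ties broken by identifier. A reinserted vector counts as a new point. Let $\mathrm{top}_k(q,S)$ be the first $\min\{k,|S|\}$ points of $S$. If $P$ is the live set, the points of $\mathrm{top}_k(q,P)$ are the *true neighbors*. The *loss* of an answer is the number of true neighbors it omits, divided by $k$.

A static index consists of two randomized procedures, which use fresh coins in every call. $\mathrm{Build}(S)$ returns an index $I$ and costs $|S|$ units of work. $\mathrm{Search}(I,q)$ reports at most $k$ points of $S$ with their distances and costs one unit. For HNSW, either unit is roughly one graph search. Our remaining bookkeeping takes $\widetilde O(k)$ time per unit.

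**Definition 3.1.** An index has *pointwise error* $\delta$ if, for all $S$, $q$ and $p\in\mathrm{top}_k(q,S)$,
$$\Pr[p\notin \mathrm{Search}(\mathrm{Build}(S),q)]\le\delta .$$
It has *average error* $\delta$ under a distribution $\mu$ if, for every $S$, its expected loss on $S$ for $q\sim\mu$ is at most $\delta$.

These conditions are needed only for sets of simultaneously live points and for queries that can occur. Exact indexes have error $0$, and hashing indexes such as [ACPV19] have pointwise guarantees. Throughout, $n$ exceeds a sufficiently large constant, $1/n\le\varepsilon\le1$, and $\log$ is base 2.

**Tombstones and Obstacles.** An update sequence is *oblivious* if it is fixed before the samples and coins are drawn. It may depend on $\mu$ in any way. A tombstone can harm a query only if it would be a true neighbor were it still live.

**Definition 3.2.** Let $S$ be the set available at build time, $P$ the live set at query time, and $X=S\setminus P$. A point $x\in X$ is an *obstacle* for $q$ if fewer than $k$ points of $P$ precede it. We write $Z(q)$ for the set of obstacles.

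We want to remove a few points from $S$, without knowing $P$, so that most queries have no obstacle left. A greedy rule does this.

**Theorem 3.3.** *Let $k=1$ and fix $S$ and $P$. Draw $m$ queries from $\mu$ in turn, and let each remove its nearest remaining point of $S$, if there is one. Let $B$ be what remains. For a fresh $q\sim\mu$, we have $\Pr[Z(q)\cap B\ne\emptyset]\le |X|/m$.*

The proof is in Appendix C. The rule does not yet give an algorithm, because running it requires nearest neighbor search under $m$ deletions. That is the problem we set out to solve.

## 4 `SPeel`: Deletion via Soft Peeling

To use only static indexes, we let a query remove points that are merely close to it. Split the set at random into $j$ parts and search one part exactly, with $k=1$. The point of rank $r$ is returned with probability $\frac1j(1-\frac1j)^{r-1}$. This is a softmax over ranks at temperature about $j$, in the spirit of the softmax step of [MNWZ25]. `SPeel` lowers the temperature geometrically and uses more queries as it does so.

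> **Algorithm 1.** $\mathrm{SPeel}(S,m,J)$
>
> 1. Let $R\ge0$ be the least integer with $Jk(8/7)^R\ge m$. Set $\theta_i=Jk(8/7)^{R-i}$ and $S_0=S$.
> 2. For $i=0,\dots,R-1$:
>    - Put each point of $S_i$ independently and uniformly into one of $j_i=\lceil4\theta_i/k\rceil$ parts. Index each part.
>    - Take a batch of $s_i=\lceil m/\theta_{i+1}\rceil$ training queries, and search each of them in every part.
>    - Let $S_{i+1}$ be $S_i$ without the reported points. Discard the indexes.
> 3. Return the kept set $B=S_R$ and the peeled set $S\setminus B$.

For $i<R$ we have $\theta_{i+1}<m$, so $s_i\le2m/\theta_{i+1}$. Also $j_i\le5\theta_i/k$. Hence
$$s_ij_i\le 12m/k,\qquad \sum_i s_i\le 16m/(Jk). \tag{1}$$
In particular, a round peels at most $12m$ points. To handle drifting queries later, we allow more general batches.

**Definition 4.1.** Let $\mu$ be a measure of total mass at most 1. Independent queries with laws $\nu_1,\nu_2,\dots$ form an *$s$-cover* of $\mu$ if $\sum_u\nu_u(q)\ge s\mu(q)$ for all $q$.

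For example, $s$ independent samples from a distribution form an $s$-cover of it.

**Theorem 4.2.** *Suppose the index has pointwise error at most $1/2$, the batches are independent, and batch $i$ is an $s_i$-cover of $\mu$. For all fixed $S$ and $P$,*
$$\mathbb E\sum_q\mu(q)\min\Big\{1,\frac{|Z(q)\cap B|}{Jk}\Big\}\le\frac{2|X|}{m}.$$

Thus soft peeling matches the greedy rule up to a constant, while removing $O(mR)$ points. The proof, in Appendix B, uses one potential function for all rounds. The quantity it bounds controls the loss as follows.

**Lemma 4.3.** *Split $B$ independently and uniformly into $J$ parts. Call a true neighbor in $B$ displaced if it is not in the top $k$ of its part. The expected number of displaced neighbors of $q$ is at most $k\min\{1,|Z(q)\cap B|/(Jk)\}$.*

**From Peeling to a Dynamic Index.** We apply `SPeel` again to the peeled points, and continue for $L$ levels. The parameters are integers $b\ge2$, $J\ge1$ and $L\ge0$ with $b^L\le n$. Set $m_\ell=2Lb^\ell/\varepsilon$. Each round of each level has its own batch, which is drawn once and reused in every rebuild.

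> **Algorithm 2.** The dynamic index, with disjoint sets $B_0,\dots,B_L$.
>
> *At time $t=0$, and after the $t$-th update:*
> 1. Let $\ell\le L$ be the largest integer such that $b^\ell$ divides $t$. Let $S$ be the live points outside $B_{\ell+1}\cup\dots\cup B_L$.
> 2. For $i=\ell,\dots,1$, set $(B_i,S)\leftarrow\mathrm{SPeel}(S,m_i,J)$. Then set $B_0\leftarrow S$.
> 3. Split each of $B_0,\dots,B_\ell$ into $J$ random parts and index the parts.
>
> *On a query:* search every part of every level, and return the $k$ nearest live points reported.

**Theorem 4.4.** *Suppose the index has pointwise error $\delta\le1/2$, the updates are oblivious, and the training queries are independent samples from $\mu$. At every time, a fresh query from $\mu$ has expected loss at most $\delta+\varepsilon$ and makes at most $J(L+1)$ searches.*

*The structure holds fewer than $2b^L$ tombstones and uses at most $64Lb^L/(\varepsilon Jk)$ training queries in total. Initialization and the first $t$ updates take work at most $U(t+b^L)$, where*
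$$U=O\Big(\frac{n\log n}{b^L}+\frac{bL^2\log^2n}{\varepsilon}\Big).$$

The remaining proofs for this section are in Appendix C.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.4, expected loss $\delta+\varepsilon$ is achievable with each of the following.*

1. *$O(\log n)$ searches per query, $U=O(\varepsilon^{-1}\log^4n)$, $O(n/\log^2n)$ training queries and at most $\varepsilon n$ tombstones.*
2. *Any constant number $Q$ of searches per query, and $U=O(\varepsilon^{-1}n^{1/Q}\log^2n)$.*
3. *For any $N,J\ge1$: at most $N$ training queries, $O(J\log n)$ searches per query, and $U=O\big(\varepsilon^{-1}(\frac{n\log^2n}{JN}+\log^4n)\big)$.*

**Remark 4.6.** In the first setting, level $\ell<L$ holds only $O(2^{\ell-L}n/\log n)$ points. So if a static search on $s$ points takes time at most $s^\rho$ for a constant $\rho>0$, all the searches of a query together take time at most $(1+o(1))n^\rho$. Under mass deletion, restarting whenever the live set halves keeps memory proportional to the live set.

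**Adaptive Updates and Average Recall.** Deletions often depend on earlier answers, as when an item is removed after it has been shown. Benchmarks also measure only average recall. A variant of the algorithm covers both situations.

**Theorem 4.7.** *Suppose the index has average error $\delta$ under $\mu$, and fresh samples from $\mu$ are available. Let the updates be chosen by an adversary who sees all past queries, samples and coins. There is a structure with $O(\log n)$ searches per query and $O(\varepsilon^{-1}\log^8n)$ amortized work per update such that, for every $t$, a fresh query after the $t$-th update has expected loss at most $\varepsilon+O(\delta\log^2n)$.*

Some hypothesis of this kind is needed. A dynamic index with loss $\delta$ under all deletion sequences is itself a static index with average error $\delta$ on every subset.

**From Training Sets to Drifting Queries.** The structure can also learn from the queries it serves.

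**Definition 4.8.** The *drift* of distributions $\mu_1,\dots,\mu_T$ is $\sum_q\max_u\mu_u(q)$.

The drift is 1 if the distributions are equal. It is at most $C$ if they take $C$ distinct values, or if all of them are at most $C\nu$ for some distribution $\nu$, which need not be known.

**Theorem 4.9.** *Suppose the index has pointwise error $\delta\le1/2$. Fix a sequence of $K$ operations whose $u$-th query is drawn independently from an unknown distribution $\mu_u$. Suppose any $n$ or fewer consecutive $\mu_u$ have drift at most a known $C$. Without a training set, the sequence can be served with expected average loss at most $\delta+10\varepsilon$ and expected total work*
$$O\big(C\varepsilon^{-2}(K+n\log n)\log^5n\big).$$

For $C>\sqrt n$, equal blocks are better. One keeps $\lceil\sqrt n\rceil$ groups of at most $\lceil\sqrt n\rceil$ points, rebuilds one group per update, and searches all of them.

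## 5 Lower Bounds

A *black-box* structure sees points and queries as labels, and learns distances only through Search. Singleton indexes are free to build and store, so evaluating one distance costs one unit. All other computation and memory are free.

We take $k=1$ and an exact index. The sequences consist of $n$ insertions followed by at most $n$ other operations. A structure has *costs* $(U,Q)$, with $U,Q\ge1$, if on every execution its total work outside queries is at most $Un$ and each query takes work at most $Q$.

**Theorem 5.1.** *The following hold for randomized black-box structures under oblivious updates.*

1. *(Samples.) Suppose a structure with costs $(U,Q)$ receives $N\ge1$ samples, and has expected loss at most $1/10$ at every time, for every $\mu$. Then $UQN=\Omega(n/\log n)$.*
2. *(Drift.) Suppose a structure has expected average loss at most $1/10$ on all sequences of independent queries with drift at most $C$. Then its expected total work on some such sequence is $\Omega(n\min\{C,\sqrt{n/\log n}\})$.*
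3. *(Accuracy.) Suppose a structure with costs $(U,Q)$ knows $\mu$, stores indexes of total size at most $\sigma n$ with $\sigma\ge1$, and has expected loss at most $\varepsilon$ at every time, for every $\mu$. Then $U=\Omega\big(1/(\varepsilon\sigma Q^2\log n)\big)$.*

The proof is in Appendix D. Up to logarithmic factors, part 1 matches Corollary 4.5(3) for constant $\varepsilon$ and $JN\le n$. Part 2 matches the better of Theorem 4.9 and equal blocks for constant $\varepsilon$. Part 3 matches Corollary 4.5(1) when $\sigma$ and $Q$ are polylogarithmic.

## 6 Conclusion

When queries can be sampled, a static index that has high recall on every subset can be made dynamic with polylogarithmic overhead, for any distance function. The $\sqrt n$ overhead of classical dynamization is necessary for worst-case queries, and it falls as samples become available.

Our update bounds are amortized, and our loss bounds are averages over queries. Deleted vectors stay in memory until their level is rebuilt. We do not treat indexes that promise only an approximation ratio. We also do not know the best factor in front of $\delta$ in Theorem 4.7.

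# Appendix

**Roadmap.** Appendix A collects the facts we use. Appendix B analyzes Algorithm 1. Appendix C proves the other upper bounds, and Appendix D proves the lower bounds.

## A More Preliminaries

**Lemma A.1 (Chernoff, Hoeffding).** *If $Y$ is a sum of $h$ independent variables in $[0,1]$, then $\Pr[Y<\mathbb EY/2]\le e^{-\mathbb EY/8}$. If moreover $\mathbb EY\ge h/2$, then $\Pr[Y<h/4]\le e^{-h/8}$.*

In Algorithm 1, write $z_i(q)=|Z(q)\cap S_i|$.

**Lemma A.2.** *Fix $S_i$ and $q$, and let $T_i(q)$ be the points of $S_i$ of rank at most $2\theta_i$.*

1. *If $z_i(q)\le\theta_i$, then $Z(q)\cap S_i\subseteq T_i(q)$.*
2. *Each point of $T_i(q)$ is in the top $k$ of its random part with probability at least $1/2$.*

*Proof.* An obstacle has fewer than $k$ live predecessors, and each of its deleted predecessors in $S_i$ is also an obstacle. So its rank is at most $k-1+z_i(q)\le2\theta_i$.

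For the second claim, the expected number of predecessors in the same part is at most $2\theta_i/j_i\le k/2$. Apply Markov's inequality. ∎

## B Soft Peeling and the Obstacle Potential

*Proof of Theorem 4.2.* Define
$$\Psi_i=\sum_q\mu(q)\min\Big\{1,\frac{z_i(q)}{\theta_i}\Big\}+\frac{|X\cap S_i|}{m}.$$
Since $\theta_0\ge m$, we have $\Psi_0\le2|X|/m$. Since $\theta_R=Jk$, it suffices to show $\mathbb E[\Psi_{i+1}\mid S_i]\le\Psi_i$.

Fix $S_i$. For $x\in X\cap S_i$, let
$$E_x=\{q: x\in Z(q),\ z_i(q)\le\theta_i\},\qquad w(x)=\mu(E_x),$$
and let $r(x)$ be the probability that round $i$ peels $x$.

The batch is an $s_i$-cover and is independent of $S_i$. So it contains a query from $E_x$ with probability at least
$$1-e^{-s_iw(x)}\ge\tfrac12\min\{1,s_iw(x)\}.$$
Condition on a batch for which this happens, and take its first query in $E_x$. The partition and the index's coins are independent of the batch. By Lemma A.2, $x$ is in the top $k$ of its part with probability at least $1/2$. It is then reported with probability at least $1/2$. Hence
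$$r(x)\ge\tfrac18\min\{1,s_iw(x)\}.$$
It follows that
$$w(x)(1-r(x))\le\tfrac78w(x)+r(x)/s_i. \tag{2}$$
Indeed, if $s_iw(x)\ge1$ then $r(x)\ge1/8$, and otherwise $r(x)/s_i\ge w(x)/8$.

Let $G=\{q:z_i(q)\le\theta_i\}$. Exchanging the order of summation gives
$$\sum_{q\in G}\mu(q)z_i(q)=\sum_xw(x),\qquad \mathbb E\sum_{q\in G}\mu(q)z_{i+1}(q)=\sum_xw(x)(1-r(x)).$$
Sum (2) over $x$, divide by $\theta_{i+1}=\frac78\theta_i$, and use $s_i\theta_{i+1}\ge m$:
$$\mathbb E\sum_{q\in G}\mu(q)\frac{z_{i+1}(q)}{\theta_{i+1}}\le\sum_{q\in G}\mu(q)\frac{z_i(q)}{\theta_i}+\frac1m\sum_xr(x).$$
A query outside $G$ already makes its largest possible contribution to $\Psi_i$. So the first term of $\Psi$ grows in expectation by at most $\sum_xr(x)/m$. The second term falls in expectation by exactly this amount. ∎

## C Missing Proofs

### C.1 Greedy peeling and displacement

*Proof of Theorem 3.3.* Let $p_i$ be the probability that a fresh query has an obstacle among the points remaining after $i$ steps. The remaining set shrinks, so $p_i$ is nonincreasing. If a training query has a remaining obstacle, then its nearest remaining point is an obstacle, so it removes a point of $X$. Hence $mp_m\le\sum_{i<m}p_i\le|X|$. ∎

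*Proof of Lemma 4.3.* Consider a part with $a\le k$ true neighbors and $z$ obstacles. Every predecessor of a true neighbor in the part is a true neighbor or an obstacle. So at most $\min\{a,\max\{0,a+z-k\}\}$ neighbors are displaced.

This number is at most $az/k$. That is clear for $z\ge k$, and for $z<k$ it follows from $(k-a)(k-z)\ge0$. Summed over the parts, $az$ counts the neighbor–obstacle pairs that share a part. Its expectation is at most $k|Z(q)\cap B|/J$. Finally, at most $k$ neighbors can be displaced. ∎

### C.2 The dynamic index

*Proof of Theorem 4.4.* We prove a more general statement, for use in C.4. Let $\mu$ have mass at most 1. Let the batches be independent, and let the batch of round $i$ at level $\ell$ be an $s_{\ell,i}$-cover of $\mu$, where $s_{\ell,i}$ is the batch size named in Algorithm 1.

**Loss.** We show $\mathbb E\sum_q\mu(q)\,\mathrm{loss}(q)\le\delta+\varepsilon$. Fix a time, with live set $P$. Every live point lies in exactly one $B_\ell$. The set $B_0$ has no tombstones, so no neighbor in it is displaced.

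For $\ell\ge1$, let $S$ be the input to the latest call of `SPeel` at level $\ell$. It equals the live set at that time minus $B_{\ell+1}\cup\dots\cup B_L$. By downward induction on $\ell$, it is determined by the update sequence and by the batches and coins of higher levels. So it is independent of the batches of level $\ell$, even though they are reused.

Fewer than $b^\ell$ updates have occurred since that call, so $|S\setminus P|<b^\ell$. Condition on $S$ and apply Theorem 4.2 and Lemma 4.3. Displacement at level $\ell$ contributes at most $2b^\ell/m_\ell=\varepsilon/L$ to the loss. All levels together contribute at most $\varepsilon$.

Now condition on the sets $B_\ell$ and their parts. The coins of the indexes from step 3 are independent of these. So each true neighbor that is not displaced is reported with probability at least $1-\delta$. A reported true neighbor is always returned. This adds at most $\delta$ to the loss.

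**Size.** Level $\ell$ has fewer than $b^\ell$ tombstones, and $\sum_{\ell\le L}b^\ell<2b^L$. By (1),
$$\sum_{\ell,i}s_{\ell,i}\le\frac{32m_L}{Jk}=\frac{64Lb^L}{\varepsilon Jk}. \tag{3}$$

**Work.** Suppose each batch has at most $\kappa s_{\ell,i}$ queries, with $\kappa\ge1$. Let $\bar R=O(\log n)$ be a positive upper bound on the number of rounds in any call. By (1), a call at level $\ell$ makes at most $12\kappa m_\ell\bar R$ searches and peels at most that many points.

The input at level $L$ has at most $n$ points. The input at a level $\ell<L$ consists of points peeled in the latest call at level $\ell+1$ and points inserted since. Its size is therefore at most
$$12\kappa m_{\ell+1}\bar R+b^{\ell+1}=O(\kappa m_{\ell+1}\bar R). \tag{4}$$

A rebuild of a level indexes each input point at most $\bar R+1$ times. Level $\ell$ is rebuilt at most $1+t/b^\ell\le(t+b^L)/b^\ell$ times. Summing over the levels, the work is at most $U(t+b^L)$ with
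$$U=O\Big(\frac{n\log n}{b^L}+\frac{\kappa bL^2\log^2n}{\varepsilon}\Big). \tag{5}$$
The theorem is the case $\kappa=1$. These work bounds are linear in the batch sizes. So (5) also bounds the expected work when the batches have *expected* size at most $\kappa s_{\ell,i}$. ∎

*Proof of Corollary 4.5.* Substitute the following parameters in Theorem 4.4. If no $L\ge0$ satisfies a stated condition, take $L=0$, which leaves no tombstones.

1. $b=2$, $J=1$, and the largest $L$ with $2^L\le\varepsilon n/\log^3n$. The level sizes in Remark 4.6 then follow from (4).
2. $b=\lceil n^{1/Q}\rceil$, $J=1$ and $L=Q-1$.
3. $b=2$, and the largest $L$ with $2^L\le\min\{n,\varepsilon JN/(64\log n)\}$. ∎

### C.3 Adaptive updates

*Proof of Theorem 4.7.* Run Algorithm 2 with
$$b=2,\qquad J=1,\qquad L=\lfloor\log(\varepsilon n)\rfloor,\qquad m_\ell=24\cdot2^\ell\varepsilon^{-1}\log^3n .$$
Make two changes. Every call draws fresh batches. Every round uses $h=\lceil16\ln n\rceil$ independent partitions, and searches each training query in all $hj_i$ parts.

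Since $m_\ell\le n^2$, a call has $R\le\bar R:=11\log n$ rounds. As in C.2, level $\ell<L$ receives $O(hm_{\ell+1}\bar R)$ points and indexes each $O(h\bar R)$ times, once per $2^\ell$ updates. Including the searches and the top level, the amortized work is $O(\varepsilon^{-1}\log^8n)$.

**One round.** Condition on $S_i$, the partitions and the built indexes. Let $\mathcal R(q)$ be the random set reported for $q$ over all parts. Over $q\sim\mu$ and the search coins, define
$$\lambda(x)=\Pr[x\in\mathcal R(q)],\qquad u_i=\mathbb E\,|T_i(q)\setminus\mathcal R(q)|.$$
Let $\lambda_i^*$ be the maximum of $\lambda$ on $S_{i+1}$, or $0$ if that set is empty. Neither $u_i$ nor $\lambda_i^*$ depends on the future live set $P$.

By Lemma A.2(1), if $z_i(q)\le\theta_i$ then every obstacle in $S_{i+1}$ is in $\mathcal R(q)$ or in $T_i(q)\setminus\mathcal R(q)$. So, simultaneously for all $P$,
$$\sum_{q:\,z_i(q)\le\theta_i}\mu(q)z_{i+1}(q)\le|X|\lambda_i^*+u_i. \tag{6}$$

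A point $x$ survives the round with probability $(1-\lambda(x))^{s_i}$. Thus $\Pr[\lambda^*_i>a]\le ne^{-as_i}$, and integrating gives $\mathbb E\lambda_i^*\le(1+\ln n)/s_i$.

Next we average $u_i$ over the partitions and builds. By Lemmas A.2(2) and A.1, a point of $T_i(q)$ is in the top $k$ of its part in at least $h/4$ partitions, except with probability $e^{-h/8}$. If such a point is unreported, the static index missed it at least $h/4$ times. The expected total number of misses is at most $hj_i\delta k\le5h\theta_i\delta$. Hence
$$\mathbb Eu_i\le2\theta_ie^{-h/8}+20\theta_i\delta\le\theta_{i+1}(3n^{-2}+23\delta).$$

**All rounds.** For every $q$,
$$\min\Big\{1,\frac{z_{i+1}}{\theta_{i+1}}\Big\}\le\min\Big\{1,\frac{z_i}{\theta_i}\Big\}+\mathbf 1[z_i\le\theta_i]\,\frac{z_{i+1}}{\theta_{i+1}}.$$
Sum this over $q$ and $i$, and use (6). At level $\ell$, for all $P$ with $|X|\le2^\ell$,
$$\sum_q\mu(q)\min\Big\{1,\frac{z_R(q)}k\Big\}\le\frac{2^\ell}{m_\ell}+\sum_{i<R}\frac{2^\ell\lambda_i^*+u_i}{\theta_{i+1}}.$$

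The right side is fixed when the call ends, so later choices of the adversary cannot affect it. The time of the call depends only on $t$. Given the history before the call, the right side has expectation at most
$$\frac{2^\ell}{m_\ell}\big(1+\bar R(1+\ln n)\big)+\bar R(3n^{-2}+23\delta)\le\frac{\varepsilon}{\log n}+O(\delta\log n).$$

With $J=1$, Lemma 4.3 involves no randomness. Summing over $L\le\log n$ levels bounds the loss from displacement by $\varepsilon+O(\delta\log^2n)$. Any other omitted neighbor is a point of $\mathrm{top}_k(q,B_\ell)$ missed by the index on $B_\ell$. The expected number of such points does not depend on later updates and is at most $\delta k$ per level. This adds at most $(L+1)\delta$. ∎

### C.4 Drifting queries

*Proof of Theorem 4.9.* If $\varepsilon n/C<2$, rebuild a single index after each update, at cost $n<2C/\varepsilon$. Otherwise set $b=2$, $L=\lfloor\log(\varepsilon n/C)\rfloor$ and $\gamma=\lceil16\ln n\rceil$.

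**Algorithm.** Divide the queries into stages of planned lengths $\min\{2^a,n\}$, for $a=0,1,\dots$. Divide a stage of planned length $T$ into blocks of $\beta=\lceil\varepsilon T/C\rceil$ queries, the last possibly shorter. A block begins just after the last query of the previous block, or at time zero.

At the start of each block, restart Algorithm 2 with $J=\lceil32\gamma m_L/\beta\rceil$. To form the batches, assign each earlier query of the stage independently to at most one batch, choosing batch $(\ell,i)$ with probability $\gamma s_{\ell,i}/\beta$. By (3), these probabilities sum to at most 1.

**Work.** The expected batch sizes are at most $\kappa s_{\ell,i}$ with $\kappa=\gamma C/\varepsilon$. By (5), $U=O(C\varepsilon^{-2}\log^5n)$.

A stage has at most $2C/\varepsilon$ restarts. Each adds $U2^L\le U\varepsilon n/C$ to the work. The queries of a stage make at most $TJ(L+1)=O(\varepsilon^{-1}n\log^3n)$ searches. There are $O(\log n+K/n)$ stages, so the total expected work is $O(U(K+n\log n))$.

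**Loss.** If $T<C/\varepsilon$, then $\beta=1$ and $J\ge m_L$. No call has any rounds, and C.2 gives loss at most $\delta+\varepsilon$ for every distribution. So suppose $T\ge C/\varepsilon$, which gives $\beta\le2\varepsilon T/C$.

Let $\mu^*(q)=\max_u\mu_u(q)$ over the stage, and ignore queries with $\mu^*(q)=0$. Call $q$ *familiar* in a block if $\sum_u\mu_u(q)\ge\beta\mu^*(q)$, where $u$ ranges over the queries of earlier blocks of the stage.

The blocks in which $q$ is unfamiliar form an initial segment, and $q$ has total mass at most $2\beta\mu^*(q)$ in them. So the expected number of unfamiliar queries in the stage is at most $2\beta C\le4\varepsilon T$.

Fix a block, a familiar $q$ and a batch $(\ell,i)$. Let $Y$ be the sum of $\mu_u(q)/\mu^*(q)$ over the indices $u$ assigned to this batch. It is a sum of independent variables in $[0,1]$, with mean at least $\gamma s_{\ell,i}$. By Lemma A.1, $\Pr[Y<s_{\ell,i}]\le n^{-2}$.

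Let $G$ be the set of $q$ for which $Y\ge s_{\ell,i}$ in every batch. There are at most $n$ batches, so a familiar $q$ lies outside $G$ with probability at most $1/n\le\varepsilon$.

The set $G$ depends only on the assignment of indices, and not on the values of the past queries. Given the assignment, the batches are independent. For each query $v$ of the current block, batch $(\ell,i)$ is an $s_{\ell,i}$-cover of $\mu_v$ restricted to $G$. Query $v$ is independent of the structure, so by C.2 its expected loss is at most $\delta+\varepsilon+\mathbb E\,\mu_v(G^c)$.

The planned lengths of the nonempty stages sum to at most twice the number of queries. Hence the expected average loss is at most $\delta+2\varepsilon+8\varepsilon$. ∎

## D Proofs of the Lower Bounds

All distances below lie in $[1,2]$, so the instances can be realized in a metric space. The update sequences are random but independent of the structure's coins. A guarantee for every fixed sequence therefore also holds on average over them.

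Given $Q$, put $\Delta=n/(100Q)$. In each application $\Delta\ge1$, and we count the free singletons among the indexes that already exist. We use the following fact.

> **(H)** Let $g\ge300Q\ln n$. In a ground set of size at most $n$, a uniformly random $g$-subset misses a fixed subset of more than $\Delta$ points with probability at most $e^{-g\Delta/n}\le n^{-3}$.

**Lemma D.1.** *Fix the state of the structure and a distance function $d_0$ that equals $2$ on a set $V$ of live points. The query is obtained from $d_0$ by moving a uniformly random $y\in V$ to a fixed smaller distance, which makes $y$ the nearest live point. Let $Y$ be a set of deleted points that precede $y$. Let $\mathcal O$ be a family of existing indexes, each of which meets $Y$ or has at most $\Delta$ points of $V$.*

*Consider the event that the structure outputs $y$, makes at most $Q$ searches, and searches indexes outside $\mathcal O$ of total size at most $W$. Its probability is at most $(Q\Delta+W+1)/|V|$.*

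*Proof.* Fix the coins. Run the structure with the answers given by $d_0$, and stop before it exceeds either limit. This run does not depend on $y$.

The real run agrees with it until it searches an index that contains $y$ and avoids $Y$. So the event requires $y$ to be the output of the simulated run, or to lie in an index that avoids $Y$ and is searched in that run. At most $Q\Delta+W+1$ points of $V$ qualify. ∎

### D.1 Samples

*Proof of Theorem 5.1(1).* Let $M=2N+2$ and $g=\lceil300Q\ln n\rceil$. We may assume $U\le n$ and $gM\le n/4$, since otherwise the claim holds. In particular, at most $n^2$ nonempty indexes are built.

Delete the points in a uniformly random order $x_1,x_2,\dots,x_n$. There are $M$ query types, and $\mu$ is uniform on them. Type $a$ *owns* the points $x_i$ with $i\equiv a\pmod M$. Its distance to such a point is $1+i/(n+1)$, and its distance to all other points is $2$.

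Condition on the coins, the sampled types, and the positions of all points they own. At least $N+2$ types are unseen. The points they own are uniformly arranged in the remaining positions.

Consider $\lfloor n/(4gM)\rfloor$ consecutive phases of $gM$ deletions. Fix a phase, and let $W$ be the total size of the indexes built during it. Test the structure at the end of the phase with a single query of an unseen type $a$.

Let $V^+$ be the points of unseen types that were live when the phase began. Let $Y$ be the $g$ points of type $a$ deleted in the phase. Given the history before the phase, $Y$ is a uniform $g$-subset of $V^+$. By (H), except with probability $1/n$, it meets every earlier index that has more than $\Delta$ points of $V^+$.

Now condition also on the deletions so far, and on all points of type $a$ except its first live point $y$. Then $y$ is uniform in the set $V\subseteq V^+$ of points whose positions are still unknown. At least $M/2$ other types are unseen, so
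$$|V|\ge\frac M2\Big\lfloor\frac{3n}{4M}\Big\rfloor\ge\frac n4.$$
Indexes built during the query have total size at most $Q$. By Lemma D.1, the success probability is at most
$$\frac1n+\frac{4(Q\Delta+\mathbb EW+Q+1)}n\le0.05+\frac{4\,\mathbb EW}n.$$

A fresh query has an unseen type with probability at least $1/2$. Removing the conditioning gives $\frac1{10}\ge\frac12(0.95-4\,\mathbb EW/n)$, so $\mathbb EW\ge n/6$. There are at least $n/(8gM)$ phases. Hence $U\ge n/(48gM)=\Omega(n/(QN\log n))$. ∎

### D.2 Drift

*Proof of Theorem 5.1(2).* By decreasing $C$, assume it is an integer with $C\le\sqrt{n/(1200\ln n)}$. Put $Q=C$ and $g=\lfloor n/(2C)\rfloor$, so that $g\ge n/(4C)\ge300Q\ln n$.

There are $C$ phases. Each deletes a uniformly random set $Y$ of $g$ live points, and then asks $g$ independent queries. A query has distance $1$ to $Y$, distance $3/2$ to a uniformly random live point $y$, and distance $2$ to all others. For fixed deletions there are only $C$ query distributions, so the drift is at most $C$.

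Suppose the expected total work is $cCn$ with $c\le1$. There are at least $n/4$ queries. So in expectation, at most a $4c$ fraction of them make more than $Q$ searches. Likewise, at most a $16c$ fraction of the phases build indexes of total size more than $n/16$.

Fix a phase. By Markov's inequality, more than $n^2$ nonempty indexes were built before it with probability at most $C/n$. Together with (H), this shows that, except with probability $0.01$, the set $Y$ meets every earlier index that had more than $\Delta$ live points when the phase began.

In that case apply Lemma D.1, with $V$ the live set and $W=n/16$. A given query is answered correctly within both limits with probability at most
$$\frac{n/100+n/16+1}{n/2}\le0.15.$$
So the expected fraction of correct answers is at most $0.16+20c$. It must be at least $0.9$, which gives $c\ge1/30$. ∎

### D.3 Accuracy

*Proof of Theorem 5.1(3).* Let $g=\lceil300Q\ln n\rceil$ and $M=\lceil1000\sigma Qn\rceil$. We may assume that $\varepsilon\sigma Q^2\ln n$ is below a small constant, since $U\ge1$. As $\varepsilon\ge1/n$, this gives $M\le n^2$ and $g\le n$.

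Draw independent uniform $g$-subsets $Y_1,\dots,Y_M$ of the points. By (H), the probability that some set of more than $\Delta$ points avoids $n$ of them is at most $2^nM^nn^{-3n}<1$. Fix a choice for which this does not happen.

A query from $\mu$ picks a uniform type $a\in\{1,\dots,M\}$ and an independent uniform point $y$. It has distance $1$ to $Y_a$, distance $3/2$ to $y$ if $y\notin Y_a$, and distance $2$ to all other points.

Each phase selects a uniformly random set of $\lceil4\varepsilon M\rceil\le5\varepsilon M$ types, and deletes the live points of their sets $Y_a$. We run
$$\lfloor n/(10\varepsilon Mg)\rfloor=\Omega\big(1/(\varepsilon\sigma Q^2\log n)\big)$$
phases, so at least $n/2$ points stay live.

Fix a phase, and let $W$ be the total size of the indexes built during it. When it begins, at most $100\sigma Q$ stored indexes have more than $\Delta$ points. Call a type $a$ *good* if $Y_a$ meets all of them. Each of these indexes avoids fewer than $n$ of the sets, so at least $0.9M$ types are good. In expectation, at least a $0.9$ fraction of the selected types are good.

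Test the structure at the end of the phase. The query has a selected type with probability at least $4\varepsilon$, and $y$ is live with probability at least $1/2$. For a good selected type and a live $y$, Lemma D.1 applies with $V$ the live set. Therefore
$$\varepsilon\ge4\varepsilon\cdot\frac12\Big(0.9-\frac{2(Q\Delta+\mathbb EW+Q+1)}n\Big)\ge2\varepsilon\Big(0.87-\frac{2\,\mathbb EW}n\Big).$$
Hence $\mathbb EW\ge n/6$ in every phase. Summing over the phases proves the claim. ∎
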